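# The Run Is a Fixed Point: A Short Convergence Proof for Asynchronous Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief propagation is usually run by updating one message at a time. Elidan, McGraw and Koller (2006) showed that this is safe when the synchronous update is a max-norm contraction: every schedule that keeps returning to each message converges to the unique fixed point, and round-robin schedules have a rate guarantee no worse than the synchronous one. The standard proofs first obtain the fixed point from Banach's theorem, and then track the error of the run through time. We show that the second stage can be dropped. The whole run is the fixed point of a contraction on the space of convergent sequences, so it converges. The same idea, applied to one sweep, gives the round-robin bound from a single inequality. It also shows that every schedule, fair or not, produces a convergent run, and that residual belief propagation reaches the fixed point.

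## 1 Introduction

Many approximate inference methods, beginning with loopy belief propagation (BP) (Pearl, 1988), solve a system of fixed point equations by iteration. Convergence conditions, such as those of Mooij and Kappen (2005), are most easily derived for the *synchronous* iteration, which recomputes all messages together. Implementations are often *asynchronous*, and so one needs to know that the guarantees survive a change of schedule.

Elidan et al. (2006) established this for max-norm contractions. Their convergence theorem (Theorem 3.2) is deduced from the general theorem of Bertsekas (1983). Their rate theorem (Theorem 3.3) is proved by a joint induction over sweeps and messages.

The shortest direct convergence proof that we know of has three stages. Banach's theorem supplies a fixed point. An induction shows that the run cannot leave a ball around that point. Finally, time is cut into epochs in which every message is updated, and the ball is shown to shrink in each epoch; a limit superior of the errors can be used instead of the epochs.

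In this paper, we keep only the first stage. We apply Banach's theorem once, to a map on convergent *sequences* of message vectors whose fixed point is the run itself. This gives the convergence of the run and the existence of the message fixed point together. There are no epochs or nested sets, and we never estimate the error of the run, even to show that it is bounded. The device is borrowed from the stability theory of delay equations (Burton, 2006; Islam and Yankson, 2005), as we discuss in Section 5.

We then prove the rate theorem in the same way, and close with a consequence for the residual schedule. Theorems 3.2 and 3.3 and Corollary 3.4 are numbered as in Elidan et al. (2006). No result of that paper is used.

## 2 Propagation as Fixed Point Iteration

Let $\mathcal M=\{1,\dots,n\}$ index the messages. Message $m$ takes values in a nonempty closed subset $\mathcal R_m$ of a Banach space with norm $\|\cdot\|_m$, for instance $\mathbb R^d$ with any norm. The product $\mathbf V=\prod_m\mathcal R_m$ is complete under the *max-norm* distance

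$$\|\mathbf v-\mathbf w\|_\infty=\max_m\|\mathbf v_m-\mathbf w_m\|_m .$$

Each message has an update rule $f_m:\mathbf V\to\mathcal R_m$. In BP this is the sum-product rule, but its form plays no role here. The synchronous update $f=(f_1,\dots,f_n)$ is a *max-norm contraction* if, for some $0\le\alpha<1$,

$$\|f(\mathbf v)-f(\mathbf w)\|_\infty\le\alpha\|\mathbf v-\mathbf w\|_\infty\qquad\text{for all }\mathbf v,\mathbf w\in\mathbf V. \tag{1}$$

Such a map is continuous. It has at most one fixed point, since the distance $\delta$ between two fixed points satisfies $\delta\le\alpha\delta$.[^1]

A *schedule* is a sequence of sets $S_0,S_1,\ldots\subseteq\mathcal M$, usually singletons. Together with a starting point $\mathbf v(0)\in\mathbf V$, it determines the *run*

$$\mathbf v_m(t+1)=\begin{cases}f_m(\mathbf v(t))&\text{if }m\in S_t,\\ \mathbf v_m(t)&\text{otherwise.}\end{cases} \tag{2}$$

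Adaptive and random schedules are included: we fix the sets that were actually chosen.

The only theorem we quote is that of Banach (1922): *if a map from a nonempty complete metric space to itself has Lipschitz constant less than 1, then it has a fixed point.*

We apply it to the space $\mathbf C$ of convergent sequences $\mathbf x=(\mathbf x(0),\mathbf x(1),\dots)$ in $\mathbf V$, with the distance

$$D(\mathbf x,\mathbf y)=\sup_t\|\mathbf x(t)-\mathbf y(t)\|_\infty .$$

This space contains the constant sequences, and it is complete for the usual reason. A $D$-Cauchy sequence $\mathbf x^1,\mathbf x^2,\dots$ has a uniform limit $\mathbf x$ with values in $\mathbf V$. The bound $\|\mathbf x(t)-\mathbf x(s)\|_\infty\le 2D(\mathbf x,\mathbf x^k)+\|\mathbf x^k(t)-\mathbf x^k(s)\|_\infty$ shows that $\mathbf x$ is Cauchy in $t$, and hence belongs to $\mathbf C$.

[^1]: The definition in Elidan et al. (2006) is printed with $\alpha\le1$. The identity map shows that strict inequality must be meant. If the message sets are not closed, a map satisfying Eq. (1) extends to their closures with the same $\alpha$, and the fixed point is to be understood there.

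## 3 Asynchronous Propagation

### 3.1 Convergence

Elidan et al. require the gaps between consecutive updates of each message to be bounded. As in the classical theory, less is enough.

**Assumption 3.1:** Each message belongs to $S_t$ for infinitely many $t$.

**Theorem 3.2:** *Let $f$ be a max-norm contraction. Then $f$ has a unique fixed point $\mathbf z^*$, and every run whose schedule satisfies Assumption 3.1 converges to $\mathbf z^*$.*

**Proof:** Fix such a run $\mathbf v$. Let $\tau_m(t)$ be the last step $s<t$ with $m\in S_s$. By Assumption 3.1, it is defined for all large $t$ and tends to infinity. For a sequence $\mathbf x$ in $\mathbf V$, define the sequence $F\mathbf x$ by

$$(F\mathbf x)_m(t)=\begin{cases}f_m\big(\mathbf x(\tau_m(t))\big)&\text{if }\tau_m(t)\text{ is defined},\\ \mathbf v_m(0)&\text{otherwise.}\end{cases} \tag{3}$$

The equation $\mathbf x=F\mathbf x$ says that each message holds the value computed at its latest update, or its initial value if there has been none. The run satisfies this equation. No other sequence does, because the equation specifies each $\mathbf x(t)$ from earlier terms.

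Since $\tau_m(t)\to\infty$ and $f$ is continuous,

$$\mathbf x(t)\to\mathbf z\quad\text{implies}\quad(F\mathbf x)(t)\to f(\mathbf z). \tag{4}$$

Thus $F$ maps $\mathbf C$ into $\mathbf C$. By Eq. (1), for all $\mathbf x,\mathbf y\in\mathbf C$ and all $m$ and $t$,

$$\|(F\mathbf x)_m(t)-(F\mathbf y)_m(t)\|_m\le\alpha D(\mathbf x,\mathbf y), \tag{5}$$

so $D(F\mathbf x,F\mathbf y)\le\alpha D(\mathbf x,\mathbf y)$. By Banach's theorem, $F$ has a fixed point in $\mathbf C$, and this can only be the run. Hence the run converges. By Eq. (4), its limit $\mathbf z^*$ satisfies $\mathbf z^*=f(\mathbf z^*)$, and $f$ has no other fixed point by Eq. (1). ∎

The max-norm does its work in Eq. (5). Different messages read $\mathbf x$ at different times, and their separate bounds combine without loss because we take a maximum. This step cannot be supplied by Banach's theorem, which holds in every norm, whereas Theorem 3.2 does not. For example, $f(x,y)=(x-y,\,x-y)$ contracts the norm $|x-y|+|x|/2$ by the factor $1/2$. Yet updating $x$ and then $y$ gives the map $(x,y)\mapsto(x-y,\,x-2y)$, which has the eigenvalue $-(1+\sqrt5)/2$.

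Communication delays need no further argument. Suppose that the latest update of $m$ before time $t$ used the value of message $i$ from time $\tau_{m,i}(t)<t$, where $\tau_{m,i}(t)\to\infty$. This covers the totally asynchronous model of Bertsekas and Tsitsiklis (1989), with unbounded delays and out-of-order delivery. Replace $\mathbf x(\tau_m(t))$ in Eq. (3) by the vector $\big(\mathbf x_i(\tau_{m,i}(t))\big)_{i\in\mathcal M}$. The rest of the proof is unchanged.

### 3.2 The Rate of Round-Robin Propagation

We now take a round-robin schedule in an arbitrary order, and number the messages in that order. In this subsection $t$ counts complete sweeps, so that

$$\mathbf v_m(t)=f_m\big(\mathbf v_1(t),\dots,\mathbf v_{m-1}(t),\,\mathbf v_m(t-1),\dots,\mathbf v_n(t-1)\big). \tag{6}$$

Following Elidan et al., let $f$ be a max-norm contraction, and let $\alpha_m^i\in[0,\alpha]$ be any *local contraction factors*, meaning that

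$$\|f_m(\mathbf w)-\mathbf z_m^*\|_m\le\max_i\alpha_m^i\|\mathbf w_i-\mathbf z_i^*\|_i\qquad\text{for all }m\text{ and all }\mathbf w\in\mathbf V. \tag{7}$$

The choice $\alpha_m^i=\alpha$ is always valid. These factors guarantee the rate $\rho_S=\max_{m,i}\alpha_m^i$ for the synchronous iteration. A maximum over the empty set is taken to be zero.

**Theorem 3.3:** *Suppose that the numbers $\rho_1,\dots,\rho_n$ satisfy*

$$\rho_m\ge\max\Big\{\max_{i<m}\alpha_m^i\rho_i,\ \max_{i\ge m}\alpha_m^i\Big\}, \tag{8}$$

*and let $\rho_A=\max_m\rho_m$. Then, for every starting point, every $m$ and every $t\ge1$,*

$$\|\mathbf v_m(t)-\mathbf z_m^*\|_m\le\rho_m\rho_A^{t-1}\|\mathbf v(0)-\mathbf z^*\|_\infty\le\rho_A^t\|\mathbf v(0)-\mathbf z^*\|_\infty . \tag{9}$$

The idea is that the outcome of a sweep is also a fixed point, and that Eq. (8) says that a certain box is invariant.

**Proof:** Fix $t\ge1$. Put $\mathbf u=\mathbf v(t-1)$ and $E=\|\mathbf u-\mathbf z^*\|_\infty$, and define $G:\mathbf V\to\mathbf V$ by

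$$G_m(\mathbf w)=f_m(\mathbf w_1,\dots,\mathbf w_{m-1},\mathbf u_m,\dots,\mathbf u_n).$$

By Eq. (1), $G$ is a contraction, and by Eq. (6) its only fixed point is $\mathbf v(t)$. The box

$$B=\{\mathbf w\in\mathbf V:\|\mathbf w_m-\mathbf z^*_m\|_m\le\rho_mE\text{ for all }m\}$$

is closed and contains $\mathbf z^*$. For $\mathbf w\in B$, Eqs. (7) and (8) give

$$\|G_m(\mathbf w)-\mathbf z_m^*\|_m\le\max\Big\{\max_{i<m}\alpha_m^i\rho_iE,\ \max_{i\ge m}\alpha_m^iE\Big\}\le\rho_mE .$$

So $G$ maps $B$ into itself, and Banach's theorem places $\mathbf v(t)$ in $B$. That is,

$$\|\mathbf v_m(t)-\mathbf z_m^*\|_m\le\rho_m\|\mathbf v(t-1)-\mathbf z^*\|_\infty . \tag{10}$$

In particular, each sweep multiplies the max-norm error by at most $\rho_A$. Using this for the first $t-1$ sweeps and Eq. (10) for the last gives Eq. (9). ∎

The comparison with synchronous propagation follows, and we can name the best value of $\rho_A$.

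**Corollary 3.4:** *For any round-robin order, the least $\rho_A$ permitted by Eq. (8) is $\beta=\max_m\max_{i\ge m}\alpha_m^i$. In particular, it is at most $\rho_S$.*

**Proof:** Eq. (8) forces $\rho_A\ge\beta$. The constant choice $\rho_m=\beta$ satisfies Eq. (8), because every $\alpha_m^i\le1$. ∎

**Example 3.5:** Let $f(x,y)=(y/4,\,x/2)$ on $\mathbb R^2$, so that $\mathbf z^*=0$. Take $\alpha_1^2=1/4$, $\alpha_2^1=1/2$ and $\alpha_1^1=\alpha_2^2=0$. Then $\rho_1=1/4$ and $\rho_2=1/8$ satisfy Eq. (8), and $\rho_A=1/4$ is smaller than $\rho_S=1/2$. From $\mathbf v(0)=(1,1)$ we get $\mathbf v(1)=(1/4,1/8)$, so Eq. (10) is tight for both messages.

The example also shows why we specify $t\ge1$, which Elidan et al. do not. At $t=0$ and $m=2$, the first inequality of Eq. (9) would read $1\le1/2$. The outer bound, with $\rho_A^t$, is trivially true at $t=0$. ∎

## 4 The Residual Schedule

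*Residual belief propagation* (Elidan et al., 2006) updates, at each step, one message with the largest residual $r_m(\mathbf v)=\|f_m(\mathbf v)-\mathbf v_m\|_m$. This rule need not satisfy Assumption 3.1. For $f(x,y)=(x/2,0)$ started at $(1,0)$, it never selects the second message. Our proof, however, needs the assumption only to identify the limit.

**Proposition 4.1:** *Let $f$ be a max-norm contraction. Then the run in Eq. (2) converges under every schedule. Under the residual schedule, with ties broken arbitrarily, its limit is $\mathbf z^*$.*

**Proof:** Define $F$ by Eq. (3), and let $\mathbf x(t)\to\mathbf z$. If $m$ is updated infinitely often, then $(F\mathbf x)_m(t)\to f_m(\mathbf z)$ as before. Otherwise, $(F\mathbf x)_m(t)$ is eventually constant. So $F$ still maps $\mathbf C$ into $\mathbf C$. Eq. (5) still holds, and the run is still the only solution of $\mathbf x=F\mathbf x$. Hence the run converges.

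Under the residual schedule, the length of each step is the largest residual:

$$\|f(\mathbf v(t))-\mathbf v(t)\|_\infty=\|\mathbf v(t+1)-\mathbf v(t)\|_\infty .$$

The right side tends to zero, so by continuity the limit of the run is fixed by $f$. ∎

## 5 Discussion and Related Work

We have given a short proof of the asynchronous convergence theorem for max-norm contractions, by treating the run as the unknown in a fixed point equation. The contribution is the proof, since the theorem itself is classical. It originates with Chazan and Miranker (1969) for linear systems, and with Baudet (1978) and El Tarazi (1982), among others, for nonlinear contractions. Bertsekas (1983) abstracted the argument into a theorem on nested sets. Bertsekas and Tsitsiklis (1989, Chapter 6) and Frommer and Szyld (2000) give general accounts.

More recently, Feyzmahdavian and Johansson (2023, Lemmas 3.1–3.3 and Section 4.4) streamlined the analysis by reducing it to a scalar inequality with delays, whose decay is established in separate lemmas. Like the nested-set proofs, theirs takes the fixed point as given and then controls the distance from it over time. Our proof replaces that part by the continuity of $f$ and the completeness of $\mathbf C$. The earlier arguments do give things that ours does not: they yield explicit rates in terms of the delays, and they need contraction only towards a given fixed point. We use the two-point inequality in Eq. (1), which is the hypothesis of Elidan et al.

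The closest precedent for our method is in stability theory. Proving that a solution decays by constructing it inside a space of decaying functions goes back to Lyapunov and Perron. Burton (2006) developed this approach for functional differential equations. Islam and Yankson (2005) and Yankson (2009) used it for scalar difference equations with variable delays. What we add is the observation that an asynchronous run, written in terms of its latest updates, already has the required form and the same constant $\alpha$. Working with all convergent sequences then removes the need to know the limit in advance. We know of no earlier proof of Theorem 3.2 along these lines.

For Theorem 3.3 the saving is more modest. The condition in Eq. (8) and the inequality that uses it are due to Elidan et al., who build on Bertsekas and Tsitsiklis (1989, Section 6.3.5). Analyzing one sweep at a time is also standard for Gauss–Seidel methods. Our version replaces the joint induction over sweeps and messages, with its two hypotheses, by one invariance check that involves no powers of $\rho_A$.

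Finally, the second part of Proposition 4.1 has a counterpart in dynamic programming, where Li and Littman (2008) proved the convergence of prioritized sweeping. All of our results assume a contraction. They do not explain the observation of Elidan et al. that the residual schedule often converges when synchronous BP fails.
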